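# The Minimum Concave Cost Network Flow Problem with a Fixed Number of Nonlinear Arcs: A Dichotomy for Minor-Closed Classes of Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the capacitated Minimum Concave Cost Network Flow Problem with $n$ arcs, at most $k$ of them nonlinear, and any number of sources. Let $Z_t$ be the chain of $t$ pairs of nodes that underlies Zadeh's exponential example. We prove that, for fixed $k$ and $t$, the problem on networks without a $Z_t$ minor can be solved with $2^{O((\log n)^\nu)}$ elementary operations and evaluations of the nonlinear cost, where $\nu$ depends only on $k$ and $t$. On a minor-closed class containing every $Z_t$, already for $k=1$, the problem is NP-hard and deterministic algorithms need exponentially many evaluations. The same dichotomy holds for the number of linearity pieces of the minimum cost as a function of $k$ arc flows. The exponent $\nu$ must grow with $t$.

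**Key words:** Minimum concave cost network flow, fixed number of nonlinear arcs, parametric minimum cost flow, excluded minor, quasi-polynomial algorithm.

## 1. Introduction

A single arc with a concave cost can make a network flow problem hard. This paper determines which minor-closed classes of networks allow this to happen. The problem is the following.

Let $G$ be a directed graph with $n\ge 2$ arcs. Parallel arcs are allowed, but loops and isolated nodes are not. Each node $y$ has a *demand* $d_y$ and each arc $e$ a *capacity* $0<q_e<\infty$. A flow $x$ is *feasible* if $0\le x_e\le q_e$ for all $e$ and the inflow minus the outflow at each node $y$ is $d_y$. We assume that a feasible flow exists. Finite lower bounds can be absorbed into the demands, and we use them freely in examples.

At most $k$ arcs are *black*, and $u(x)$ is the vector of their flows. The other arcs are *white* and have real unit costs $c_e$. Given a concave function $g$, not necessarily separable, the problem is

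$$FP(k):\qquad \text{minimize}\quad g(u(x))+\sum_{e\ \text{white}}c_ex_e\quad\text{over all feasible flows } x .$$

Let $\psi(u)$ be the least white cost of a feasible flow with $u(x)=u$. This function is convex and piecewise affine, and $g+\psi$ attains its minimum at a vertex of the graph of $\psi$.

For uncapacitated networks with one source and one nonlinear arc, polynomial algorithms were given by Guisewite and Pardalos [9] and by Klinz and Tuy [11]. Tuy, Ghannadan, Migdalas and Värbrand [19] obtained a strongly polynomial algorithm for any fixed numbers $h$ of sources and $k$ of nonlinear arcs. They pass to a reduced network in which $h+k$ nodes meet all the arcs, and show that $\psi$ then has polynomially many pieces. Since each capacity costs an additional source, their theorem does not apply to generally capacitated networks.

Some restriction is unavoidable. Following Zadeh's example [20], it was shown in [3] and [17] that parametric network problems can have exponentially many breakpoints. Disser and Skutella [4] simplified that example and proved several parametric questions NP-hard. The graph behind their version is the *Zadeh graph* $Z_t$, $t\ge2$. It has nodes $s_i,\bar s_i$ $(i=1,\dots,t)$, and all four edges between $\{s_i,\bar s_i\}$ and $\{s_{i+1},\bar s_{i+1}\}$ for each $i<t$. It is a planar graph of treewidth at most three, consisting of Wheatstone bridges nested inside one another.

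On the positive side, the effect of a single bridge is classical. Without one, flows respond monotonically to a parameter (Duffin [5], Granot and Veinott [8]; see also [1]). Polynomial bounds are also known for polytopes with few edge directions [12], [14]. We refer to [13] for a survey. We know of no result that locates the boundary between these cases and Zadeh's.

The aim of this paper is to show that, among minor-closed classes, the Zadeh graphs are that boundary. Minors are always taken in the underlying simple undirected graph. We prove the following.

* For fixed $k$ and $t$, if the white arcs contain no $Z_t$ minor, then $\psi$ has $2^{O((\log n)^\nu)}$ pieces, with $\nu=\nu(k,t)$. The problem $FP(k)$ can be solved within a bound of the same form, whatever the demands, capacities and costs (Theorems 1 and 2).
* On minors of Zadeh graphs, $FP(1)$ is NP-hard, and deterministic algorithms need $2^{\Omega(n)}$ evaluations of $g$ (Theorem 3).
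* The upper bound cannot be made polynomial. For each $i\ge1$ there are networks with $k=1$ and no $Z_{2\cdot3^i}$ minor on which $\psi$ has $2^{\Omega((\log n)^{i+1})}$ pieces, and deterministic algorithms need as many evaluations (Theorem 4).

The first statement is the main result. The second adapts the construction of [4] and is included to complete the dichotomy.

The first statement covers series-parallel networks and planar networks of bounded outerplanarity, such as grids with a fixed number of rows. It also covers everything obtained from these by adding a fixed number of arbitrarily connected nodes, for instance capacitated lot-sizing networks with a fixed number of echelons. The reduced networks of [19] are covered too, although for them the polynomial bound of [19] is better.

The paper is organized as follows. Section 2 describes optimal solutions by patterns. Section 3 shows that a network with many patterns contains a long chain of nested subnetworks, each of which can be driven in both directions while the preceding one moves in a single direction. Sections 4 and 5 extract a Zadeh graph from such a chain. Section 6 gives the algorithm, Section 7 the lower bounds, and Section 8 some open questions.

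## 2. Patterns and Uniform Sequences

In Sections 2–5 the white costs are assumed to be linearly independent over the rationals. This assumption is removed in Section 6.

A *piece* is a nonempty set $H$ of white arcs. Its *boundary* $X(H)$ consists of the nodes of $H$ that are incident with some arc of $G$, black or white, outside $H$. A *state* of $H$ is a flow $x$ on its arcs together with a potential $\pi$ on its nodes, subject to two conditions. First, $x$ meets the demand at each node of $H$ outside $X(H)$. Second, each arc $e=(y,z)$ of $H$ satisfies one of

$$
\begin{array}{lll}
P_e=-1: & x_e=0, & \pi_y-\pi_z<c_e,\\
P_e=0: & 0<x_e<q_e,\quad & \pi_y-\pi_z=c_e,\\
P_e=+1: & x_e=q_e, & \pi_y-\pi_z>c_e .
\end{array}\tag{1}
$$

The vector $P\in\{-1,0,1\}^H$ is the *pattern* of the state. A pattern of $H$ means the pattern of some state. States and patterns restrict to states and patterns of smaller pieces.

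A *difference for* $(P,Q)$ is a pair $(\Delta x,\Delta\pi)$ obtained by subtracting a state with pattern $P$ from a state with pattern $Q$. For $A\subset X(H)$, let $\sigma_A(x)$ be the total outflow minus inflow of the nodes of $A$, counted on the arcs of $H$. Every difference satisfies $\sigma_{X(H)}(\Delta x)=0$. The linear functions $\pi_a-\pi_b$ $(a,b\in X(H))$ and $\sigma_A(x)$ are the *boundary forms*.

A sequence $S$ of at least two distinct patterns of $H$ is *uniform* if, for every boundary form $\varphi$, each of the two statements

$$\text{“}\varphi>0\text{ on all differences for }(P,Q)\text{”},\qquad \text{“}\varphi=0\text{ on all differences for }(P,Q)\text{”}\tag{2}$$

holds either for all pairs $P<Q$ of $S$ or for none. Here $P<Q$ means that $P$ precedes $Q$.

PROPOSITION 1. *Let $|X(H)|\le\beta$ and $\kappa=4^{\beta^2+2^\beta}$. Any set of $M\ge2$ patterns of $H$ contains a uniform sequence with at least $M^{1/\kappa}$ terms.*

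*Proof.* Order the patterns arbitrarily. Each statement in (2) is transitive, so the pairs $P<Q$ that satisfy it form a partial order. A partial order on $M$ elements has a chain or an antichain of size at least $\sqrt M$. Apply this successively to the at most $2(\beta^2+2^\beta)$ statements. □

We shall use *mixed graphs*, which have one-way and two-way edges. A walk must follow one-way edges in their direction, and it is *strict* if it uses at least one of them. A node *reaches* another if a walk, possibly of length zero, leads from the first to the second. A set of nodes is *closed* if it contains every node that reaches it. Thus every edge between a closed set and its complement is one-way and leaves the set. We write $+D=D$, and $-D$ for $D$ with all one-way edges reversed.

Two patterns $P,Q$ of $H$ define a mixed graph $D(P,Q)$ on the nodes of $H$. An arc $e$ becomes

* a one-way edge in its own direction if $Q_e>P_e$, and in the opposite direction if $Q_e<P_e$;
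* a two-way edge if $P_e=Q_e=0$;
* no edge if $P_e=Q_e\neq0$.

Consider any difference for $(P,Q)$. By (1), along a one-way edge $\Delta\pi$ strictly decreases and $\Delta x$ is strictly positive. Along a two-way edge $\Delta\pi$ is constant. On the omitted arcs $\Delta x=0$.

PROPOSITION 2. *Let $S$ be a uniform sequence on $H$. The union $K(S)$ of the two-way paths of $D(P,Q)$ that join distinct nodes of $X(H)$ is the same for all $P<Q$ in $S$.*

*Proof.* Suppose that such a path joins $a$ and $b$ for one pair. Then $\Delta\pi_a=\Delta\pi_b$ on all differences for that pair, and hence for all pairs. So $\pi_a-\pi_b$ takes a single value $\gamma$ on all states whose pattern is in $S$.

For each $P$ in $S$, the nodes $a$ and $b$ are joined by a path of arcs with $P_e=0$. Otherwise we could change $\gamma$ by slightly raising $\pi$ on the component of $a$ in the graph of these arcs. The signed cost of the path is $\gamma$. Distinct paths from $a$ to $b$ have distinct signed costs, so the path is the same for all $P$. □

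## 3. Counting the Patterns

A *decomposition* is a rooted binary tree of pieces. Its root consists of all white arcs, its leaves are single arcs, and every other piece is the disjoint union of its two children.

PROPOSITION 3. *For fixed $k$ and $t$, if the white arcs contain no $Z_t$ minor, there is a decomposition of height $O(\log n)$ in which all boundaries have size at most a constant $\beta=\beta(k,t)$.*

*Proof.* To see that $Z_t$ is planar, place $s_i,\bar s_i$ at $\pm i$ on the horizontal axis for odd $i$ and on the vertical axis for even $i$. By the theorem of Robertson and Seymour [16], the graphs excluding a fixed planar minor have treewidth at most some constant $\omega$. By Bodlaender [2], a graph of treewidth at most $\omega$ with $O(n)$ nodes has a rooted binary tree decomposition of depth $O(\log n)$ with bags of size at most $3\omega+3$.

Assign each white arc to one bag containing its ends. At each bag, split the arcs assigned to its subtree into those assigned to the bag itself and the rest. Split the former by repeated halving, and the latter between the two child subtrees, discarding empty sets. Every boundary node of these pieces lies in the bag or is an end of a black arc. So $\beta=3\omega+3+2k$ suffices. □

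Fix a decomposition of height at most $\ell$, where $\ell\ge1$, with boundaries of size at most $\beta$. Let $H'$ be a proper descendant of $H$, and let $S,S'$ be uniform sequences on $H,H'$. We say that $S$ *reverses* $S'$ if, for each sign $\epsilon=\pm$, there are $P^\epsilon<Q^\epsilon$ in $S$ whose restrictions to $H'$ are distinct terms of $S'$, in increasing order for $\epsilon=+$ and in decreasing order for $\epsilon=-$. A *chain of length $\nu$* is a list $S_0,\dots,S_\nu$ of uniform sequences, each of which reverses the next.

PROPOSITION 4. *If there is no chain of length $\nu$, then the root has at most $2^{(8\kappa\ell)^\nu}$ patterns.*

*Proof.* Put $F_j=2^{(8\kappa\ell)^j}$. We show by induction that any set of more than $F_j$ patterns of a piece contains a uniform sequence that starts a chain of length $j$. This is clear for $j=0$. Assume it for $j$, and write $F=F_j$. Let $S$ be a uniform sequence on $H$ that starts no chain of length $j+1$. Then:

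(∗) *If $H'$ is $H$ or a descendant of $H$, and $S$ is cut into an initial and a final part, then at most $F$ patterns of $H'$ occur as restrictions in both parts.*

For $H'=H$ this is trivial. For a proper descendant, suppose there were more than $F$ such patterns. They would contain a uniform sequence $S'$ starting a chain of length $j$. Take $P'<Q'$ in $S'$. An occurrence of $P'$ in the initial part and one of $Q'$ in the final part give $P^+<Q^+$. An occurrence of $Q'$ in the initial part and one of $P'$ in the final part give $P^-<Q^-$. So $S$ would reverse $S'$, a contradiction.

We claim that, if $H'$ has height $i$, then $S$ can be cut into at most $(2(F+1)^2)^i$ intervals, each showing at most $F+1$ patterns of $H'$. A leaf has at most $3\le F+1$ patterns. For any other piece, superimpose the cuts for its two children. This at most doubles the bound on the number of intervals, and each interval now shows at most $(F+1)^2$ patterns of $H'$.

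Within each of these intervals, cut again before the first occurrence of each pattern of $H'$. In a resulting interval, every pattern except possibly that of the first term has already occurred before the interval. By (∗) there are at most $F$ such patterns. This proves the claim.

Taking $H'=H$, we obtain
$$|S|\le(F+1)\,(2(F+1)^2)^\ell\le(F+1)^{3\ell+1}\le F^{8\ell}.$$
By Proposition 1, a set of more than $F^{8\kappa\ell}=F_{j+1}$ patterns contains a longer uniform sequence. That sequence starts a chain of length $j+1$. □

## 4. From Chains to Switches

A *switch with $r$ tracks and $M$ layers* is an undirected graph of the following form. It has pairwise disjoint sets $Y_1,\dots,Y_M$ of $r$ nodes each. For each $m<M$ it has two systems of $r$ disjoint paths from $Y_m$ to $Y_{m+1}$, which induce different bijections. The union of these two systems is *stage $m$*. No inner node of a path lies in a layer, and different stages have no inner node in common.

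In this section we show that a long chain yields a long switch as a minor. The difficulty is that the two directions at one level of the chain are witnessed by solutions unrelated to those at the other levels. We first show that the witnesses can be pasted together.

Fix a chain $S_0,\dots,S_\nu$ on pieces $H_0\supset\dots\supset H_\nu$. Put $X_j=X(H_j)$ and $K_j=K(S_j)$, and regard the edges of $K_j$ as two-way. Let $P_j^\epsilon<Q_j^\epsilon$ witness that $S_j$ reverses $S_{j+1}$. Let $R_j^\epsilon$ be the part of $D(P_j^\epsilon,Q_j^\epsilon)$ on the arcs of $H_j\setminus H_{j+1}$, with all the nodes of these arcs.

A relation $\rho\subset X_j\times X_j$ will be viewed as a set of one-way *virtual* edges on the node set $X_j$. It is *admissible at level $j$* if all differences for all pairs $P<Q$ of $S_j$ satisfy:

(A1) $\Delta\pi_a>\Delta\pi_b$ for every $(a,b)\in\rho$.

(A2) For every closed set $W$ of $K_j\cup\rho$, the number $\sigma_{W\cap X_j}(\Delta x)$ is positive if an edge leaves $W$, and zero otherwise.

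By uniformity it suffices to verify these conditions for all differences of one pair.

For a mixed graph $D$ containing the nodes $X_j$, let $[D]_j$ be the set of pairs $(a,b)\in X_j\times X_j$ with a strict walk from $a$ to $b$. We call $D$ *proper at level $j$* if:

(P1) It has no strict walk from a node to itself.

(P2) Every one-way edge lies on a walk from $X_j$ to $X_j$.

(P3) It contains $K_j$, and two nodes of $X_j$ joined by a two-way path are joined in $K_j$.

(P4) $[D]_j$ is admissible.

PROPOSITION 5. *The following mixed graphs are proper at level $j$:*

(a) *$D(P,Q)$, for $P<Q$ in $S_j$;*

(b) *$R_j^\epsilon\cup K_{j+1}\cup\epsilon\rho$, for any sign $\epsilon$ and any $\rho$ admissible at level $j+1$.*

*Proof.* Let $D$ be the graph in question. In case (b) put $(P,Q)=(P_j^\epsilon,Q_j^\epsilon)$. We claim that every difference for $(P,Q)$ has two properties:

(i) $\Delta\pi$ is constant along two-way edges of $D$ and strictly decreases along one-way edges.

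(ii) For each closed set $W$ of $D$, the number $\sigma_{W\cap X_j}(\Delta x)$ is positive if an edge leaves $W$, and zero otherwise.

In case (a) this follows from Section 2, because $\sigma_{W\cap X_j}(\Delta x)$ is the net amount of $\Delta x$ leaving $W$.

In case (b), the restriction of $\epsilon(\Delta x,\Delta\pi)$ to $H_{j+1}$ is a difference for an increasing pair of $S_{j+1}$. So (i) follows from (A1). By conservation, $\sigma_{W\cap X_j}(\Delta x)$ is the sum of two terms: the net amount leaving $W$ on the arcs of $H_j\setminus H_{j+1}$, and the form $\sigma_{W\cap X_{j+1}}(\Delta x)$ of $H_{j+1}$. The first term is positive or zero according as an edge of $R_j^\epsilon$ leaves $W$ or not. By (A2), the second is positive or zero according as an edge of $\epsilon\rho$ leaves $W$ or not. For $\epsilon=-$, apply (A2) to the complement of $W$ and use $\sigma_{X_{j+1}}(\Delta x)=0$. This proves (ii).

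Property (P1) follows from (i). For (P2), let $(y,z)$ be a one-way edge. The nodes that reach $y$ form a closed set, and so do the nodes not reached from $z$. The edge leaves both sets. By (ii), the first set meets $X_j$ and the second does not contain $X_j$. This gives (P2).

Property (P3) is clear in case (a). In case (b), all two-way edges of $D$ are two-way in $D(P,Q)$. Conversely, a two-way path of $D(P,Q)$ between nodes of $X_j$ consists of edges of $R_j^\epsilon$ and of subpaths in $H_{j+1}$ between nodes of $X_{j+1}$. These subpaths lie in $K_{j+1}$, so (P3) holds.

For (P4), condition (A1) follows from (i). Let $A$ be the intersection with $X_j$ of a closed set of $K_j\cup[D]_j$. Let $W$ be the set of nodes that reach $A$ in $D$. Then $W\cap X_j=A$ by (P3). By (P2), an edge of $D$ leaves $W$ if and only if an edge of $[D]_j$ leaves $A$. So (A2) follows from (ii). □

Admissible relations therefore exist. A union of admissible relations is admissible, so there is a greatest one, $\rho_j^{\max}$.

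Moreover, every admissible relation is nonempty. Indeed, $[D(P,Q)]_j$ contains a pair $(a,b)$ by (P2). The set $W$ of nodes that reach $a$ in $K_j\cup[D(P,Q)]_j$ omits $b$, so $\sigma_{W\cap X_j}(\Delta x)>0$. Since $W$ is also closed for $K_j$ alone, the empty relation violates (A2).

A *word* from level $i$ to level $j$ is a sequence of signs $w=\epsilon_i\cdots\epsilon_{j-1}$. Its *sign* $\operatorname{sgn}w$ is their product. For $\rho$ admissible at level $j$, define
$$D_\emptyset(\rho)=K_j\cup\rho,\qquad D_{\epsilon w'}(\rho)=R_i^\epsilon\cup\epsilon D_{w'}(\rho),\qquad w(\rho)=[D_w(\rho)]_i .$$
The edges of $D_w(\rho)$ other than those of $\pm\rho$ are *real*: they are arcs of $G$. The map $\rho\mapsto w(\rho)$ preserves inclusion.

PROPOSITION 6. *For nonempty $w$, the graph $D_w(\rho)$ is proper at level $i$. Suppose that $w=w'w''$, where the nonempty words $w',w''$ meet at level $l$. Then $w(\rho)=w'(w''(\rho))$. Furthermore, $D_w(\rho)$ contains $(\operatorname{sgn}w')D_{w''}(\rho)$ and all real edges of $D_{w'}(w''(\rho))$, and each virtual edge of the latter graph is realized by a strict walk in $D_w(\rho)$.*

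*Proof.* We use induction on the length of $w$, starting from Proposition 5(b). The graph $D_w(\rho)$ arises from $D_{w'}(w''(\rho))$ when the part $K_l\cup(\operatorname{sgn}w')\,w''(\rho)$ is replaced by $(\operatorname{sgn}w')D_{w''}(\rho)$. Both parts meet the rest of the graph only in $X_l$. Since $D_{w''}(\rho)$ is proper, it contains $K_l$, and the two parts join the same pairs of $X_l$ by two-way paths and the same pairs by strict walks. This gives the assertions about $w'w''$ and transfers (P3) and (P4).

Properties (P1) and (P2) transfer as well. The new part has no strict walk from a node to itself. Each of its one-way edges lies on a walk that realizes a virtual edge of the old part. □

The next proof twice selects words that minimize a rank, in the manner familiar from the theory of finite semigroups.

PROPOSITION 7. *For all $\beta$ and $M$ there is $\nu$ such that, if a chain of length $\nu$ exists, then the white arcs contain as a minor a switch with $M$ layers and at most $2\beta$ tracks.*

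*Proof.* We apply Ramsey's theorem twice, each time with a number of colours depending only on $\beta$. So we may retain as many levels as we need.

*Step 1: exact words.* Colour each pair of levels $i<j$ by the least value of $|w(\rho_j^{\max})|$ over all words $w$ from $i$ to $j$. Pass to levels $l_1<l_2<\cdots$ whose pairs all have the same colour $\mu$. Choose a word $z_i$ from $l_i$ to $l_{i+1}$ attaining $\mu$, and put $\rho_{l_i}=z_i(\rho^{\max}_{l_{i+1}})$. For every word $v$ from $l_{i+1}$ to $l_{i+2}$,
$$z_iv(\rho_{l_{i+2}})=z_ivz_{i+2}(\rho^{\max}_{l_{i+3}})\subset z_i(\rho^{\max}_{l_{i+1}})=\rho_{l_i}.$$
The left side has at least $\mu$ elements, so equality holds.

Retain the levels $l_1,l_3,l_5,\dots$. Call a word $w$ between retained levels $i<j$ *exact* if $w(\rho_j)=\rho_i$. Concatenations of exact words are exact. Since $v$ above was arbitrary, exact words of both signs exist between any two retained levels.

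For exact $w$ write $D_w=D_w(\rho_j)$. Let $L_j\ne\emptyset$ be the set of ends of edges of $\rho_j$. By (P2) and exactness,

$$\text{in } D_w,\text{ every node of }L_j\text{ is reached from }L_i\text{ and reaches }L_i.\tag{3}$$

*Step 2: covers.* An *upper cover* of $w$ is a subset of $L_i$ from which every node of $L_j$ is reached in $D_w$. A *lower cover* is a subset of $L_i$ that is reached from every node of $L_j$. Both exist by (3). Let $r(w)\le2\beta$ be the sum of their minimum sizes.

Pass to levels such that the minimum of $r(w)$, over the exact words between any two of them, is the same number $r$. Renumber these levels $1,2,\dots$. For each $m$ choose:

* an exact word $w_m$ from level $2m-1$ to level $2m$ with $r(w_m)=r$;
* a minimum upper cover $C_m^+$ and a minimum lower cover $C_m^-$ of $w_m$;
* for each sign $\epsilon$, an exact word $v_m^\epsilon$ from level $2m$ to level $2m+1$ with $\operatorname{sgn}(w_mv_m^\epsilon)=\epsilon$.

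For $m<m'$ and any choice of signs, consider the exact word
$$w=w_m\,v_m^{\epsilon_m}\,w_{m+1}\cdots v_{m'-1}^{\epsilon_{m'-1}}\,w_{m'}.\tag{4}$$
For $m\le p\le m'$ put $\theta_p=\epsilon_m\cdots\epsilon_{p-1}$, with $\theta_m=+$. Put $A_p=C_p^{\theta_p}$ and $B_p=C_p^{-\theta_p}$. By Proposition 6 and (3), for $2p\le j\le 2m'$ every node of $L_j$ is reached from $A_p$ and reaches $B_p$ in $D_w$.

Call a node of $D_w$ *active* if it is reached from $L_{2m-1}$ and reaches $L_{2m-1}$. The nodes of all these sets $L_j$, and of $L_{2m-1}$, are active. So is every node on a walk between active nodes.

A set of active nodes from which all of $L_{2m'}$ is reached yields an upper cover of $w$ that is no larger: replace each node by a node of $L_{2m-1}$ that reaches it. The same holds for lower covers. Since $|A_p|+|B_p|=r\le r(w)$, it follows that $|A_p|$ and $|B_p|$ are the minimum sizes of the two kinds of cover of $w$. In particular they do not depend on $p$.

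Write $A=A_{m'}$, $B=B_{m'}$ and $L=L_{2m'}$. We need three facts about $D_w$.

(a) *An active node reaches at most one node of $A$, and is reached from at most one node of $B$.* Otherwise it could replace two nodes of $A$ or of $B$, giving a smaller cover.

(b) *The head of a virtual edge does not reach $A$, and its tail is not reached from $B$.* Suppose that the head reaches $a\in A$. Some $a'\in A$ reaches the tail. Then $a'$ reaches both $a'$ and $a$, so $a'=a$ by (a). This contradicts (P1). The second assertion is symmetric.

(c) *No node of $B$ reaches a node of $A$.* Suppose that $b\in B$ reaches $a\in A$. As $B$ is a minimum cover, some $z\in L$ reaches $b$, and hence $a$. By (b), $z$ is not the head of a virtual edge, so it is the tail of one. Some $a'\in A$ reaches $z$, and $a'=a$ by (a). So $b$ reaches $z$, contradicting (b).

*Step 3: the switch.* Take $m'=m+1$ and $\epsilon_m=\epsilon$ in (4). Fix a path from $A_m$ to each node of $A_{m+1}$, and a path from each node of $B_{m+1}$ to $B_m$. By (b), these $r$ paths use only real edges. By (a) and the equality of sizes, they match $A_m$ with $A_{m+1}$ and $B_m$ with $B_{m+1}$. Call this family $\mathcal Q_m^\epsilon$. It joins $C_m^+$ to $C_{m+1}^{\epsilon}$ and $C_m^-$ to $C_{m+1}^{-\epsilon}$.

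Now let (4) extend over all the indices. By Proposition 6, $D_w$ contains each family $\mathcal Q_p^{\epsilon_p}$, reversed when $\theta_p=-$. These families concatenate into *upper* walks ending at the distinct nodes of $A$, and *lower* walks starting at the distinct nodes of $B$. By (a) and (c), the $r$ walks are pairwise node-disjoint.

This holds for every choice of signs, and has the following consequences.

* The sets $C_p^+$ and $C_p^-$ are disjoint, and so are the paths within one family.
* A path of $\mathcal Q_p^{\pm}$ meets a path of $\mathcal Q_{p+1}^{\pm}$ if and only if they have the same end in $C_{p+1}^+\cup C_{p+1}^-$.
* A path of $\mathcal Q_p^{\pm}$ never meets a path of $\mathcal Q_{p'}^{\pm}$ with $p'\ge p+2$. Indeed, $\epsilon_{p+1}$ can be chosen so that one of the two lies on an upper walk and the other on a lower walk.

Forget the directions and contract each path of $\mathcal Q_{2m}^+$ to a node. Let $Y_m$ be the resulting set of $r$ nodes. Each of $\mathcal Q_{2m+1}^+$ and $\mathcal Q_{2m+1}^-$ then contains $r$ disjoint paths from $Y_m$ to $Y_{m+1}$, which avoid the other layers and stages as required. The two bijections differ, because the first family joins $C_{2m+1}^+$ to $C_{2m+2}^+$ and the second joins it to $C_{2m+2}^-$. □

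## 5. From Switches to Zadeh Graphs

The following fact is a variant of Duffin's analysis of the Wheatstone bridge [5]. We include a proof in the form we need.

PROPOSITION 8. *Let $a,b,a',b'$ be distinct nodes of an undirected graph. Suppose that there are disjoint paths from $a$ to $a'$ and from $b$ to $b'$, and also disjoint paths from $a$ to $b'$ and from $b$ to $a'$. Then the union of the four paths contains disjoint connected sets around $a,b,a',b'$, with each of the first two adjacent to each of the last two.*

*Proof.* Give positive conductances to the edges of the union, which is connected. Let $f$ be the electrical potential with $f(a)=1$ and $f(b)=0$, harmonic at all other nodes. It minimizes the energy and depends continuously on the conductances.

With conductance $1$ on the first two paths and $\varepsilon$ elsewhere, the energy is $O(\varepsilon)$. So $f(a')>f(b')$ for small $\varepsilon$. The other two paths give the opposite inequality. Hence some positive conductances give $f(a')=f(b')=\theta$.

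There is a path from $b'$ to $b$ avoiding $a$, and one from $a'$ to $a$ avoiding $b$. By the maximum principle it follows that $0<\theta<1$. By the same principle, $\{f>\theta\}$ and $\{f<\theta\}$ are connected, and they contain $a$ and $b$ respectively.

Follow the disjoint paths from $a'$ to $a$ and from $b'$ to $b$ for as long as $f=\theta$. Each of the two segments ends at a node with a neighbour where $f\ne\theta$. Since $f$ is harmonic there, this node has neighbours on both sides of $\theta$. The two segments and the two sets are as required. □

The auxiliary graph in the next proof is a standard device for long linear decompositions; see for instance [10].

PROPOSITION 9. *For all $r$ and $t$ there is $M$ such that every switch with at most $r$ tracks and $M$ layers has a $Z_t$ minor.*

*Proof.* Concatenate the first path systems of all stages into disjoint paths, the *tracks*. The second system of stage $m$ then defines a permutation $\tau_m\ne\mathrm{id}$ of the tracks. Let $\Gamma_m$ be the graph on the tracks in which two are adjacent if stage $m$ contains a path between them with no inner node on a track. Then $\tau_m$ maps each component of $\Gamma_m$ to itself.

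For large $M$, at least $(t-1)r^2$ even-numbered stages have the same pair $(\tau,\Gamma)$. Call these stages *good*.

Place two distinguishable tokens on distinct tracks. They can cross any stage along disjoint paths by staying on their tracks. In a good stage they can instead make one of two *moves*: one token slides along an edge of $\Gamma$ to an unoccupied track, or both follow $\tau$. The routes stay disjoint from stage to stage, because moves are separated by odd-numbered stages in which both tokens stay on their tracks.

Some sequence of moves exchanges the tokens on some two tracks $\alpha,\alpha'$. If $\Gamma$ has a cycle or a node of degree at least three, slides suffice. Otherwise the components of $\Gamma$ are paths, and $\tau$ inverts the order of two tracks $\alpha,\alpha'$ in one of them. Apply $\tau$ and then slide the tokens back to $\{\alpha,\alpha'\}$. Slides on a path preserve order, so the tokens have been exchanged. A shortest such sequence has fewer than $r^2$ moves.

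Take $t-1$ consecutive segments of the switch, each beginning with an odd-numbered stage and containing $r^2$ good stages. In each segment, the two initial nodes on $\alpha,\alpha'$ are linked to the two final ones in both ways. The paths used in consecutive segments share only their two common end nodes. Apply Proposition 8 in each segment, and unite the connected sets that share an end node. This gives a $Z_t$ minor. □

## 6. Algorithm for Networks without a $Z_t$ Minor

The white costs are now arbitrary. Write $cx$ for the white cost of $x$, and consider the polytope
$$\Pi=\{(u(x),cx):x\text{ feasible}\},$$
of dimension at most $k+1$. Its lower boundary is the graph of $\psi$.

THEOREM 1. *For all $k$ and $t$ there is $\nu$ with the following property. If $G$ has at most $k$ black arcs and its white arcs contain no $Z_t$ minor, then $\Pi$ has $2^{O((\log n)^\nu)}$ vertices, and $\psi$ has $2^{O((\log n)^\nu)}$ linearity pieces. The implied constants depend only on $k$ and $t$.*

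*Proof.* Take $\beta$ from Proposition 3, $M$ from Proposition 9 with $r=2\beta$, and $\nu$ from Proposition 7. For rationally independent white costs there is then no chain of length $\nu$. By Proposition 4, the set of all white arcs has $2^{O((\log n)^\nu)}$ patterns.

Each vertex $(u^*,\zeta^*)$ of $\Pi$ is the unique minimizer over $\Pi$ of $\lambda u+\zeta$ or of $\lambda u-\zeta$, for some $\lambda$. Replacing $c$ by $-c$ interchanges the two kinds, so it suffices to count the first. Distinct vertices of this kind have distinct $u^*$. Fix one $\lambda$ for each.

Choose rationally independent costs $c'$ so close to $c$ that, for each of these finitely many $\lambda$, every flow minimizing $\lambda u(x)+c'x$ also minimizes $\lambda u(x)+cx$. Every such flow has $u(x)=u^*$.

A linear program with an optimal solution has a strictly complementary pair of primal and dual optimal solutions [7]. For the objective $\lambda u(x)+c'x$, such a pair $(x,\pi)$ satisfies (1) on every arc, with costs $c'$ on the white arcs and $\lambda$ on the black arcs. It therefore defines a pattern of the white arcs and one of at most $3^k$ patterns on the black arcs.

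Suppose that two vertices give the same patterns. Then the flow of the second satisfies complementary slackness with the potential of the first. So it is optimal for the first objective, and the two vertices coincide. This bounds the number of vertices. In fixed dimension the number of faces is polynomial in the number of vertices, which bounds the number of pieces. □

The vertices can be listed by the usual method of growing a convex hull; see [6] and [13].

ALGORITHM 1.

(1) Find a vertex of $\Pi$, and let $V$ consist of it.

(2) Compute a system of linear inequalities describing $\operatorname{conv}V$. For each inequality, find a vertex of $\Pi$ that maximizes its left side. If one of these vertices violates its inequality, add it to $V$ and repeat Step 2.

(3) Choose $(u,\zeta)\in V$ minimizing $g(u)+\zeta$, and return the flow found with it.

THEOREM 2. *For fixed $k$ and $t$, Algorithm 1 solves $FP(k)$ on networks whose white arcs contain no $Z_t$ minor, using $2^{O((\log n)^\nu)}$ elementary operations and evaluations of $g$, where $\nu=\nu(k,t)$.*

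*Proof.* Step 2 ends only when $\operatorname{conv}V=\Pi$, and the concave function $g(u)+\zeta$ attains its minimum over $\Pi$ at a vertex. So the answer is optimal.

A vertex of $\Pi$ maximizing a linear function is found by maximizing that function and then the coordinates, lexicographically. This takes at most $k+2$ linear minimum cost flow computations. Each is carried out on the optimal face of the preceding one, obtained by fixing the arcs of nonzero reduced cost. These computations are strongly polynomial [15], [18].

If $\Pi$ has $N$ vertices, Step 2 is executed at most $N$ times, and each execution takes $N^{O(k)}n^{O(1)}$ operations. Step 3 takes $N$ evaluations of $g$. Now apply Theorem 1. □

*Remarks.* (i) The algorithm needs neither $t$ nor a decomposition. These enter only the analysis.

(ii) The examples of the Introduction exclude Zadeh graphs for the following reasons. The graph $Z_4$ has a $K_4$ minor. In every plane drawing of $Z_t$, the 4-cycle on two consecutive inner pairs separates the earlier pairs from the later ones, so the outerplanarity of $Z_t$ grows with $t$. Adding $p$ nodes to a graph without a $Z_t$ minor gives one without a $Z_{(p+1)t}$ minor, since the latter contains $p+1$ disjoint copies of $Z_t$. Finally, if $h+k$ nodes meet all arcs, as in [19], there is no $Z_{h+k+2}$ minor, since that graph has $h+k+1$ disjoint edges.

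(iii) Take $k=1$ and let the black arc return from a sink to a source. Theorem 1 then bounds the number of distinct path lengths that occur in the successive shortest path algorithm.

## 7. Lower Bounds

In this section $k=1$. We first relate the vertices of $\psi$ to evaluations of $g$.

PROPOSITION 10. *Suppose that the graph of $\psi$ has $N$ vertices, end points included. A deterministic algorithm that solves $FP(1)$ on this network for every concave $g$, given by its values, makes at least $N-1$ evaluations for some $g$.*

*Proof.* Let the vertices lie over $u_1<\dots<u_N$. On $[u_j,u_{j+1}]$ put
$$g(u)=-\psi(u)+\varepsilon(u-u_j)(u_{j+1}-u).$$
For small $\varepsilon>0$ this function is strongly concave, and $g+\psi\ge0$ with equality at every $u_j$.

If fewer than $N-1$ evaluations are made, some $u_j$ is neither evaluated nor returned. Subtract from $g$ a sufficiently small smooth bump at $u_j$, whose support avoids the evaluated points and the returned one. The function stays concave and the run is unchanged, but the answer is no longer optimal. □

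The next construction uses the counting network of Disser and Skutella [4] and their idea of perturbing two copies in opposite directions. We perturb capacities instead of costs, and join the copies in series.

THEOREM 3. *On networks whose underlying graph, black arc included, is a minor of a Zadeh graph:*

(a) *$\psi$ can have $2^{\Omega(n)}$ pieces, and deterministic algorithms for $FP(1)$ need $2^{\Omega(n)}$ evaluations of $g$;*

(b) *$FP(1)$ is NP-hard, even for quadratic $g$.*

*Proof.* Take an instance of Subset Sum with positive even integers $a_3,\dots,a_p$ and positive even target $T$. Put $a_2=1$, $\delta_1=-2T$ and $\delta_i=\delta_{i-1}+a_i$. Define
$$E_1=\{\delta_1\},\qquad E_i=E_{i-1}\cup\{\delta_i\}\cup(2\delta_i-E_{i-1}).$$
Each $E_i$ is symmetric about $\delta_i$, so $2\delta_i-E_{i-1}=E_{i-1}+2a_i$. Also $\delta_i$ is odd for $i\ge2$. Hence the even members of $E_p$ are the numbers $-2T+2\sum_{i\in I}a_i$ with $I\subset\{2,\dots,p\}$. So $0\in E_p$ if and only if the instance is solvable.

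Let $|\theta|\,(2T+3\sum a_i)<1/4$. Then $|\theta\eta|<1/4$ for all $\eta\in E_p$. The network $N_0(\theta)$ is an arc $(s_0,\bar s_0)$ of cost $0$ and capacity $3$. To obtain $N_i(\theta)$, add

* arcs $(s_i,s_{i-1})$ and $(\bar s_{i-1},\bar s_i)$ of cost $0$;
* arcs $(s_i,\bar s_{i-1})$ and $(s_{i-1},\bar s_i)$ of cost $\gamma_i=2^{i-1}-\tfrac12$.

All four have capacity $Q_i=2^{i-1}+1+\theta\delta_i$. Let $\psi_i(u)$ be the least cost of sending $u$ from $s_i$ to $\bar s_i$. We claim that
$$\psi_i(u)=\sum_{j=2}^{2^i}(u-j-\theta\eta_j)_+\qquad(0\le u\le2Q_i),\tag{5}$$
where the $\eta_j$ do not depend on $\theta$ and run through $E_i$.

If $u'$ units pass through $N_{i-1}$, then the two free arcs carry $u+u'$ in total and the other two carry $u-u'$. So $u'\le\min(u,2Q_i-u)$. Every such $u'\ge0$ is attained by splitting these totals equally, because $Q_i$ lies in the domain of $\psi_{i-1}$. As $\gamma_i$ exceeds all slopes of $\psi_{i-1}$,
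$$\psi_i(u)=\psi_{i-1}(u')+\gamma_i(u-u'),\qquad u'=\min(u,2Q_i-u).$$
The point $Q_i$ lies beyond all breakpoints of $\psi_{i-1}$. So the breakpoints of $\psi_i$ are those of $\psi_{i-1}$, the point $Q_i$, and their reflections in $Q_i$. The slopes are $0,1,\dots,2^i-1$. This proves (5) by induction.

Join $N_p(\theta)$ and $N_p(-\theta)$ in series, and close the circuit by a black arc with bounds $2\le u\le2^p$. All demands are zero. The network has $8p+3$ arcs. Its graph is a minor of $Z_{2p+4}$: contract one edge between the two middle pairs, and use the two end pairs to form the edges $s_0\bar s_0$. By (5),
$$\psi(u)=\sum_j\big[(u-j-\theta\eta_j)_++(u-j+\theta\eta_j)_+\big]\ \ge\ 2\sum_j(u-j)_+\ \ge\ (u-1)(u-2).$$
The last inequality is tight exactly at the integers. For $\theta\neq0$, the first is tight at $u=j$ exactly when $\eta_j=0$.

So, with $\theta\ne0$ and $g(u)=-(u-1)(u-2)$, the optimal value is zero if and only if the Subset Sum instance is solvable. This proves (b). With $\theta=0$, the graph of $\psi$ has $2^p-1$ vertices, and Proposition 10 gives (a). □

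Theorems 1–3 combine to give the dichotomy.

COROLLARY. *Let $k\ge1$ be fixed, and consider the networks whose underlying graphs belong to a minor-closed class $\mathcal C$. If $\mathcal C$ omits some $Z_t$, then $\psi$ has quasi-polynomially many pieces and $FP(k)$ is solvable with quasi-polynomially many operations and evaluations. Otherwise $\psi$ can have exponentially many pieces, $FP(k)$ is NP-hard, and deterministic algorithms need exponentially many evaluations.*

It remains to show that the form of the upper bound is correct.

THEOREM 4. *For every $i\ge1$ there are arbitrarily large networks, with one black arc and no $Z_{2\cdot3^i}$ minor, on which $\psi$ has $2^{\Omega((\log n)^{i+1})}$ pieces. Deterministic algorithms for $FP(1)$ need $2^{\Omega((\log n)^{i+1})}$ evaluations on them.*

*Proof.* Consider a network with *poles* $s,\bar s$ and an *output* node $o$, whose arcs have bounds $[-\gamma_e,\gamma_e]$ and costs $c_e$. Put
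$$\mathcal E(\pi)=\sum_{e=(y,z)}\gamma_e\,|\pi_y-\pi_z-c_e|,\qquad W(\lambda)=\min\{\mathcal E(\pi):\pi_s=\lambda,\ \pi_{\bar s}=0\}.$$
Call the network a *divider* if the minimizer is unique for every $\lambda$, and its value $F(\lambda)$ at $o$ is continuous and piecewise affine with slopes in $\{0,1\}$. By the breakpoints of a divider we mean those of $F$.

Close a divider by a black arc from $\bar s$ to $s$ with sufficiently wide bounds, and let all demands be zero. Linear programming duality gives $W(\lambda)=\max_u(\lambda u-\psi(u))$. On an interval where $W$ is affine, convex combinations of minimizers are minimizers, so $F$ is affine too. Hence the graph of $\psi$ has more vertices than $F$ has breakpoints.

The basic divider $B_0$ has three nodes and
$$\mathcal E=\sum_{j=1}^m|\pi_o-\pi_{\bar s}-j|+\sum_{j=0}^m|\pi_s-\pi_o-j| .$$
The slopes of the two sums have different parities, so the minimizer is unique. As $\lambda$ grows, the differences $\pi_o-\pi_{\bar s}$ and $\pi_s-\pi_o$ increase in turn. The breakpoints are $1,2,\dots,2m$.

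Given dividers $A$ and $B$, we construct a divider $A*B$ with at least the product of their numbers of breakpoints. Let $\varepsilon>0$ be smaller than the distance between any two breakpoints of $A$. Take two copies of $A$ with common poles, which will be the poles of $A*B$. In the second copy, change the costs of the arcs at the poles so that it behaves as if the poles had potentials $\lambda-\varepsilon/2$ and $\varepsilon/2$. The two outputs are then
$$F_1(\lambda)=F_A(\lambda),\qquad F_2(\lambda)=F_A(\lambda-\varepsilon)+\varepsilon/2 .$$
Scale the costs of $B$ so that its breakpoints lie in $(-\varepsilon/2,\varepsilon/2)$. Identify the poles $s,\bar s$ of $B$ with these two outputs, in this order. The output of $B$ is the output of $A*B$.

The energy of the two copies of $A$ grows at least linearly with the distance from its unique minimizer. The rate has a positive lower bound independent of $\lambda$, because the directional derivatives at the minimizer depend only on the signs of the terms $\pi_y-\pi_z-c_e$. Multiply the numbers $\gamma_e$ of $B$ by a sufficiently small positive factor. Then the Lipschitz constant of $W_B$ is so small that attaching $B$ does not move this minimizer. So $A*B$ is a divider, with
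$$F_{A*B}=F_2+F_B(F_1-F_2).$$
If $\lambda_0$ is a breakpoint of $A$, then on $[\lambda_0,\lambda_0+\varepsilon]$ both $F_1$ and $F_2$ are affine, and $F_1-F_2$ sweeps the interval $[-\varepsilon/2,\varepsilon/2]$. Each breakpoint of $B$ thus gives a breakpoint of $A*B$ in that range, as required.

Now take $m=2^{p-1}$, and define
$$B_{j+1}=(\cdots((B_j*B_j)*B_j)\cdots)*B_j\qquad(p\text{ factors}).$$
This divider consists of $2^p-1$ copies of $B_j$. So $B_i$ has fewer than $2^{(i+1)p+1}$ arcs and at least $2^{p^{i+1}}$ breakpoints.

When the poles of $B_{j+1}$ are deleted, every 2-connected subgraph of the remainder lies in a single copy of $B_j$. Suppose that $B_j$ has no $Z_t$ minor. Since $Z_t$ is 2-connected, the remainder has none either. By Remark (ii), $B_{j+1}$ has no $Z_{3t}$ minor, even with an edge added between its poles. The graph of $B_0$ is a path and has no $Z_2$ minor. So $B_i$, closed by the black arc, has no $Z_{2\cdot3^i}$ minor. Letting $p\to\infty$ and applying Proposition 10 completes the proof. □

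## 8. Conclusion

With a fixed number of nonlinear arcs, the complexity of concave cost flows on a minor-closed class is governed by one family of graphs. If the class omits a Zadeh graph, the parametric method takes quasi-polynomial time for any sources and capacities. If it contains them all, one nonlinear arc already makes the problem NP-hard.

Two questions remain open. First, the exponent $\nu$ comes from Ramsey's theorem and is very large, so Theorem 2 is a classification rather than a practical estimate. Theorem 4 shows only that $\nu$ must grow at least logarithmically with $t$. Second, we have not determined the classes on which $\psi$ has polynomially many pieces. Such a class must omit a Zadeh graph. By the dividers $B_1$ of Theorem 4, it must also omit some graph that becomes a forest when two nodes are deleted. It would be interesting to know whether these two conditions are sufficient.

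## References

1. Bein, W.W., P. Brucker, and A. Tamir (1985), Minimum cost flow algorithms for series-parallel networks, *Discrete Applied Mathematics* **10**, 117–124.
2. Bodlaender, H.L. (1989), NC-algorithms for graphs with small treewidth, in *Graph-Theoretic Concepts in Computer Science*, Lecture Notes in Computer Science **344**, Springer, 1–10.
3. Carstensen, P.J. (1983), Complexity of some parametric integer and network programming problems, *Mathematical Programming* **26**, 64–75.
4. Disser, Y. and M. Skutella (2019), The simplex algorithm is NP-mighty, *ACM Transactions on Algorithms* **15**; arXiv:1311.5935.
5. Duffin, R.J. (1965), Topology of series-parallel networks, *Journal of Mathematical Analysis and Applications* **10**, 303–318.
6. Fernández-Baca, D. and S. Srinivasan (1991), Constructing the minimization diagram of a two-parameter problem, *Operations Research Letters* **10**, 87–93.
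7. Goldman, A.J. and A.W. Tucker (1956), Theory of linear programming, in *Linear Inequalities and Related Systems*, Princeton University Press, 53–97.
8. Granot, F. and A.F. Veinott, Jr. (1985), Substitutes, complements and ripples in network flows, *Mathematics of Operations Research* **10**, 471–497.
9. Guisewite, G. and P.M. Pardalos (1993), A polynomial time solvable concave network flow problem, *Networks* **23**, 143–147.
10. Kawarabayashi, K., S. Norine, R. Thomas, and P. Wollan (2019), $K_6$ minors in 6-connected graphs of bounded tree-width, *Journal of Combinatorial Theory B* **136**.
11. Klinz, B. and H. Tuy (1993), Minimum concave-cost network flow problems with a single nonlinear arc cost, in *Network Optimization Problems*, eds. D.-Z. Du and P.M. Pardalos, World Scientific, 125–143.
12. Michini, C. and Y. Wang (2026), Polyhedral structures for parametric linear programs, arXiv:2612.23316.
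13. Nemesch, L., S. Ruzika, C. Thielen, and A. Wittmann (2025), A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544.
14. Onn, S. and U.G. Rothblum (2004), Convex combinatorial optimization, *Discrete and Computational Geometry* **32**, 549–566.
15. Orlin, J.B. (1993), A faster strongly polynomial minimum cost flow algorithm, *Operations Research* **41**, 338–350.
16. Robertson, N. and P.D. Seymour (1986), Graph minors. V. Excluding a planar graph, *Journal of Combinatorial Theory B* **41**, 92–114.
17. Ruhe, G. (1988), Complexity results for multicriterial and parametric network flows using a pathological graph of Zadeh, *Zeitschrift für Operations Research* **32**, 9–27.
18. Tardos, É. (1985), A strongly polynomial minimum cost circulation algorithm, *Combinatorica* **5**, 247–255.
19. Tuy, H., S. Ghannadan, A. Migdalas, and P. Värbrand (1995), The minimum concave cost network flow problem with fixed numbers of sources and nonlinear arc costs, *Journal of Global Optimization* **6**, 135–151.
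20. Zadeh, N. (1973), A bad network problem for the simplex method and other minimum cost flow algorithms, *Mathematical Programming* **5**, 255–266.
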